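# A DUPIRE THEOREM FOR STRICTLY ARBITRAGE-FREE S&P 500 AND VIX SURFACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known exact solutions of the joint S&P 500 (SPX)/VIX calibration problem treat finitely many VIX maturities. We consider smooth surfaces of prices of SPX options, log-contracts, VIX futures, and VIX options over compact ranges of positive strikes and maturities, so that a continuum of 30-day windows overlap. We prove that if these prices are strictly arbitrage-free, then on any slightly smaller range they are generated exactly by a finite-dimensional Markov diffusion with smooth, nondegenerate coefficients. In this diffusion the SPX is continuous and the VIX squared is linear in the factors. Conversely, smooth prices generated by such a diffusion are strictly arbitrage-free. The proof rests on an explicit formula which turns any sufficiently good approximate fit in this class into an exact one.

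We also show that the number of linear factors cannot be bounded independently of the market, and that detecting arbitrage is PSPACE-hard when the windows overlap and the data are written in binary.

## 1. Introduction

Dupire [7] showed that a smooth surface of call prices with strictly positive butterfly and calendar spreads is generated by a diffusion. It is natural to ask for the same conclusion when VIX futures and options are quoted as well. For a long time the expected answer was negative: the steep short-term SPX skew seemed to require more volatility of volatility than VIX options allow, unless the index jumps. Guyon [10] reviews this evidence. He then fits two SPX smiles and one VIX smile exactly with a discrete-time model, proves that such a model exists precisely when there is no joint arbitrage, and glues together the models of consecutive months. He leaves open the passage to continuous time, and points out that gluing fails when the monthly periods overlap [10, Sections 8 and 9].

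Bourgey and Guyon [3] have since interpolated the discrete model in continuous time. Guo, Loeper, Obłój, and Wang [9] calibrate a diffusion to finitely many quotes, assuming that some continuous model fits them. Their method uses one additional state variable for each VIX maturity [9, Remark 2.3]. Acharya *et al* [1] prove that monthly and global feasibility are equivalent for consecutive windows, and treat finitely many overlapping windows numerically. Parametric continuous models, e.g., [8], give good approximate fits. Zaugg and Grzelak [17], building on Drimus and Farkas [6], can fit VIX options exactly, and then use one correlation parameter to approximate the SPX skew. We know of no existence theorem for the exact calibration of both surfaces. The difficulty is that the VIX at each date prices a different log-contract, so the natural state variable is the whole forward variance curve.

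In this article we show that finitely many factors are nevertheless enough. Consider smooth prices on compact ranges of positive strikes and maturities. Call them *strictly arbitrage-free* if they can be moved a little in every smooth direction without creating an arbitrage. Theorem 5 states that on any smaller range such prices are exactly those of a model

$$\frac{dS_t}{S_t}=\sqrt{\lambda_1(t)Y^1_t+\dots+\lambda_d(t)Y^d_t}\;dB_t ,$$

where the $\lambda_i$ are deterministic and $(S,Y)$ is a positive martingale diffusion with a smooth, positive definite covariance. The condition is also necessary. The theorem applies whatever produced the prices, be it jumps, rough volatility, or infinitely many factors. In particular, within a strictly arbitrage-free range, no conflict between SPX skew and VIX implied volatility can rule out diffusions.

The first part of the proof is a calibration formula (Theorem 9). Given a model of the above type whose pricing errors are small, it removes them at all quoted strikes and maturities at once. It changes only the covariances involving $Y$ and the initial law, and needs no leverage function or fixed point iteration. We work with the density and its product with the covariance, in which the Fokker–Planck equation is linear, as in [9]. Prescribing the density and then solving for the coefficients is the method of Dupire [7] and Moser [12].

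The second part shows that finite-factor models approximate any smooth arbitrage-free market together with all its derivatives. It uses the embedding of Bass [2], Markovian projection [4, 11, 16], and a regularization in the spirit of Pammer, Robinson, and Schachermayer [13]. The models belong to the variance curve framework of Bühler [5].

Finally we show that overlapping windows have a cost (Theorem 14). Some strictly arbitrage-free markets require arbitrarily many linear factors. Moreover, unless P = PSPACE, there is no polynomial-time exact test for joint arbitrage.

Section 2 fixes the notation and Section 3 states the main theorem. The calibration formula is derived in Section 4, and the main theorem is proved in Section 5. Section 6 contains the lower bounds, and Section 7 concludes.

## 2. Setting and notation

Rates, repos, and dividends are zero, the SPX forward is normalized to 1, and $\tau:=30$ days. We write $\mathbb E_t$ for the conditional expectation at time $t$. Smooth means $C^\infty$.

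**Definition 1.** *A* model *$P$ is a positive martingale $(S_t)_{t\ge0}$, on any filtered probability space, such that $\mathbb E[S_t]=1$ and $X_t:=\ln S_t$ is integrable. Its VIX $V_t\ge0$ is defined by $\tau V_t^2=\mathbb E_t[-2(X_{t+\tau}-X_t)]$. Its prices $m(P)=(C,\ell,C_V,F_V)$ are*

$$C(t,K)=\mathbb E[(S_t-K)_+],\quad \ell(t)=\mathbb E[-2X_t],\quad C_V(t,K)=\mathbb E[(V_t-K)_+],\quad F_V(t)=\mathbb E[V_t].$$

No path regularity is required, and the initial $\sigma$-field need not be trivial. Models can therefore be *mixed*, by drawing and revealing at time 0 which one is used. The prices of a mixture are the corresponding convex combination.

A *range* $R$ is a pair of compact rectangles $I_S\times\mathcal K_S$ and $I_V\times\mathcal K_V$ in $(0,\infty)^2$, with nonempty interiors. A *market* on $R$ is a quadruple $m=(C,\ell,C_V,F_V)$ of smooth functions on $I_S\times\mathcal K_S$, $I_S$, $I_V\times\mathcal K_V$, and $I_V$ respectively. The space $\mathcal M(R)$ of markets carries the topology of uniform convergence of all derivatives. A model *generates* $m$ if $m(P)=m$ on $R$. We write $R\Subset R^+$ when each rectangle of $R$ lies in the interior of its counterpart in $R^+$.

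Throughout, $J=[t_-,t_+]\subset(0,\infty)$ is an interval containing $I_S$, $I_V$, and $I_V+\tau$ for the ranges at hand. We set $O:=\mathbb R\times(0,\infty)^d$.

**Definition 2.** *Let $\lambda=(\lambda_1,\dots,\lambda_d)$ be smooth nonnegative functions on $\mathbb R$, called* loadings. *A* factor model *is a continuous adapted process $Z=(X,Y)$ on $J$, with values in $\mathbb R\times[0,\infty)^d$, such that $S=e^X$ and $Y$ are martingales, $\mathbb E[S_t]=1$, $X_{t_-}$ is integrable, and*

$$d\langle Z\rangle_t=a_t\,dt,\qquad \mathbb E\int_J|a_t|\,dt<\infty,\qquad d\langle X\rangle_t=\lambda(t)\cdot Y_t\,dt .$$

*It is a* local covariance model *if, in addition,*

(i) *$\sum_i\lambda_i>0$ and $Z$ stays in $O$,*

(ii) *$a_t=a(t,Z_t)$, where $a$ is smooth and positive definite on $J\times O$,*

(iii) *$Z_t$ has a density which is smooth and positive on $J\times O$.*

By Itô's formula, in a factor model we have at all quoted maturities

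$$V_t^2=\bar\lambda(t)\cdot Y_t,\qquad \ell'(t)=\lambda(t)\cdot\mathbb E[Y_t],\qquad\text{where }\ \bar\lambda(t):=\frac1\tau\int_t^{t+\tau}\lambda(u)\,du. \tag{2.1}$$

Its prices thus depend only on the loadings and on the laws of the variables $Z_t$. A local covariance model solves a stochastic differential equation with locally Lipschitz coefficients and never leaves $O$. It is therefore the unique strong solution of that equation given its initial value, and it is Markov.

*Remark 3.* Nothing is quoted before $t_-$, which may be arbitrarily small. To extend a local covariance model to $[0,t_-]$, write $Z_{t_-}$ as a Borel function of a Brownian motion at time $t_-$, and take conditional expectations of $(S_{t_-},Y_{t_-})$. This gives a continuous martingale with a deterministic starting point and $S_0=1$. The factor structure is asserted on $J$ only. After $t_+$ we freeze the process.

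## 3. Joint SPX/VIX arbitrage

**Definition 4.** *An* arbitrage *is a finite linear combination of cash and quoted instruments whose market price is negative and whose price in every model is nonnegative. A market $m\in\mathcal M(R)$ is* strictly arbitrage-free *if for every $\delta m\in\mathcal M(R)$ there is $\varepsilon>0$ such that $m+\varepsilon\,\delta m$ is arbitrage-free.*

A portfolio of quoted instruments which has negative cost and superreplicates zero with bounded deltas, as in [10], is an arbitrage in this sense. Model prices form a convex set. By separation, quotes are therefore arbitrage-free if and only if any finitely many of them can be matched to any accuracy by some model. Strictness plays the role of Dupire's conditions $\partial_tC>0$ and $\partial_K^2C>0$.

Our main result is the following.

**Theorem 5.** (i) *Let $m\in\mathcal M(R^+)$ be strictly arbitrage-free and let $R\Subset R^+$. Then a local covariance model, with finitely many factors, generates $m$ on $R$.*

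(ii) *If a local covariance model generates $m\in\mathcal M(R)$, then $m$ is strictly arbitrage-free.*

*In particular, smooth prices given for all positive strikes and maturities are strictly arbitrage-free on every range if and only if, on every range, they are generated by some local covariance model.*

*Remark 6.* Strictly arbitrage-free markets are dense among arbitrage-free ones. Indeed, the lognormal model of Section 5.1 generates a market $m_0$, which is strictly arbitrage-free by (ii). By convexity, so is $(1-\eta)m+\eta m_0$ for every arbitrage-free market $m$ and every $\eta\in(0,1]$.

*Remark 7.* With a continuum of VIX maturities, absence of arbitrage alone does not give a continuous model for all strikes and maturities. Take an exponential Lévy model with $\mathbb E|X_\tau|<\infty$ and $\mathbb E[X_\tau^2]=\infty$. Its VIX is a constant $c$. Suppose that a continuous model with $S_0=1$ had the same prices. Then $\mathbb E_t[\langle X\rangle_\tau-\langle X\rangle_t]\le\tau c^2$ for $0<t\le\tau$, so

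$$\mathbb E[\langle X\rangle_\tau^2]=2\,\mathbb E\int_0^\tau\mathbb E_t\big[\langle X\rangle_\tau-\langle X\rangle_t\big]\,d\langle X\rangle_t\le2\tau c^2\,\ell(\tau)<\infty .$$

This forces $\mathbb E[X_\tau^2]<\infty$, a contradiction.

## 4. Exact calibration near a reference model

4.1. **Flows.** The *flow* of a factor model is the pair of measures $\rho_t(dz):=\mathbb P(Z_t\in dz)$ and $\alpha_t(dz):=\mathbb E[a_t;Z_t\in dz]$. We identify measures with their densities when these exist. Write $z=(x,y)$, $v:=\lambda(t)\cdot y$, and $D:=\frac12(\partial_x^2+\partial_x)$. By Itô's formula, in the sense of distributions on $\mathbb R^{1+d}$,

$$\alpha=\begin{pmatrix}v\rho&b^\top\\ b&c\end{pmatrix},\qquad \partial_t\rho=D(v\rho)+\partial_x\nabla_y\cdot b+\tfrac12\nabla_y^2:c . \tag{4.1}$$

These conditions are linear in $(\rho,b,c)$.

**Lemma 8.** *Assume $\sum_i\lambda_i>0$. Let $\rho$ and $\alpha$ be smooth on $J\times O$ and zero elsewhere, with $\rho>0$ and $\alpha$ positive definite and integrable on $J\times O$. Assume that (4.1) holds, and that each $\rho_t$ is a probability density with finite first moments and $\int e^x\rho_t=1$. Then $(\rho,\alpha)$ is the flow of a local covariance model.*

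*Proof.* We use the superposition principle [16, Theorem 2.5]. It states that a weakly continuous curve of probability measures on $\mathbb R^n$, which solves a Fokker–Planck equation whose Borel coefficients are integrable against it in space and time, is the family of marginals of a continuous solution of the associated martingale problem.

Apply it with covariance $\alpha/\rho$ and drift $(-v/2,0)$, both set to zero outside $O$. The increments of $\langle Y\rangle$ are integrable, so $Y$ is a martingale. Its terminal components are positive, so they are positive at all times. Finally $e^X$ is a positive local martingale with constant mean, hence a martingale. □

4.2. **The calibration formula.** In the next theorem $\delta m$ is the pricing error to be removed, and $\beta$ is the change in the mean of the factors.

**Theorem 9.** *Fix a range $R$ and loadings with $\sum_i\lambda_i>0$. To each $(\delta m,\beta)\in\mathcal M(R)\times\mathbb R^d$ with $\delta\ell'=\lambda\cdot\beta$, formulas (4.2)–(4.6) below associate smooth functions $(r,\delta b,\delta c)$. This map is linear and continuous, and the supports lie in a fixed compact subset of $J\times O$. Let $P$ be a local covariance model with these loadings and flow $(\rho,\alpha)$. If $\rho+r>0$ and*

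$$\tilde a:=\frac1{\rho+r}\begin{pmatrix}v(\rho+r)&(b+\delta b)^\top\\ b+\delta b&c+\delta c\end{pmatrix}$$

*is positive definite, then there is a local covariance model with the same loadings, covariance $\tilde a$, and density $\rho+r$. Its prices on $R$ are $m(P)+\delta m$. Both conditions hold for all $(\delta m,\beta)$ close enough to zero.*

*Proof.* *Step 1: the marginals.* Extend $\delta\ell$ to $J$ by $\delta\ell'=\lambda\cdot\beta$. Smooth functions on a rectangle admit a continuous linear extension operator (apply [14] in each variable). Using it and cutoffs, extend $\delta F_V$ to $J$, and $\delta C,\delta C_V$ to $J\times[0,\infty)$. We do this so that both surfaces vanish for large $K$, while $\delta C=0$ and $\delta C_V=\delta F_V$ for small $K$. By adding multiples of fixed bump functions supported at unquoted positive strikes, we also arrange that

$$2\int_0^\infty\frac{\delta C}{K^2}\,dK=\delta\ell,\qquad 2\int_0^\infty\delta C_V\,dK=\bar\lambda\cdot\beta .$$

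Define the compactly supported functions

$$p(t,x):=e^x\partial_K^2\delta C(t,e^x),\quad w(t,x):=2e^{-x}\partial_t\delta C(t,e^x),\quad q(t,s):=\frac{\partial_K^2\delta C_V(t,\sqrt s)}{2\sqrt s}. \tag{4.2}$$

Integration by parts shows that adding $p$ to the density of $X_t$, and $q$ to that of $V_t^2$, changes the prices by exactly $\delta m$. Direct computation also gives

$$\int p=\int e^xp=\int q=0,\qquad \int w\,dx=\lambda\cdot\beta,\qquad\int sq\,ds=\bar\lambda\cdot\beta,\qquad \partial_tp=Dw .$$

*Step 2: the joint density.* Fix smooth compactly supported probability densities $\phi$ on $\mathbb R$ and $g$ on $(0,\infty)^d$. Let $\bar g$ be the mean of $g$, and let $\hat g(t,\cdot)$ be the image of $g$ under $y\mapsto\bar\lambda(t)\cdot y$. The function $\hat g$ is smooth because $\bar\lambda\neq0$. We take $g$ positive along a long enough segment of the diagonal, so that $\hat g>0$ on the fixed compact set supporting $q$. Put

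$$q_0(t,y):=g(y)\,\frac q{\hat g}(t,\bar\lambda\cdot y),\qquad \gamma(t):=\beta-\int yq_0\,dy,\qquad q_1:=q_0-\gamma\cdot\nabla g . \tag{4.3}$$

The image of $q_0$ under $y\mapsto\bar\lambda\cdot y$ is $q$. Hence $\bar\lambda\cdot\gamma=0$, and the image of $\gamma\cdot\nabla g$ is zero. So $q_1$ has image $q$, mass zero, and first moment $\beta$. Now put

$$r:=pg+\phi q_1-\big(w-(\lambda\cdot\bar g)\,p-(\lambda\cdot\beta)\,\phi\big)\frac{\lambda\cdot\nabla g}{|\lambda|^2}. \tag{4.4}$$

The bracket has zero integral in $x$. It follows that

$$\int r\,dy=p,\qquad\int vr\,dy=w,\qquad\int r\,dx=q_1 .$$

Thus $r$ changes both marginals as required.

*Step 3: the covariance.* Let

$$E:=\partial_tr-D(vr),\qquad M(t,x):=\int yE\,dy,\qquad \delta b:=-g(y)\int_{-\infty}^xM(t,x')\,dx' . \tag{4.5}$$

We have $\int E\,dy=\partial_tp-Dw=0$ and $\int M\,dx=\partial_t\beta=0$. Hence $\delta b$ has compact support. Moreover

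$$E_1:=E-\partial_x\nabla_y\cdot\delta b=E+M\cdot\nabla g$$

satisfies $\int E_1\,dy=0$ and $\int yE_1\,dy=0$ for every $(t,x)$. It remains to solve $\frac12\nabla_y^2:\delta c=E_1$ with compact support. When $d=1$ the solution is

$$\delta c(t,x,y)=2\int_0^y(y-y')E_1(t,x,y')\,dy'.$$

For general $d$, fix a bump function $\theta$ of mass one on $(0,\infty)$. Given $f\in C_c^\infty((0,\infty)^d)$ of mass zero, let $f_0=f$, and obtain $f_i$ by integrating out $y_1,\dots,y_i$ and multiplying by $\theta(y_1)\cdots\theta(y_i)$. Let $T_if$ be the primitive of $f_{i-1}-f_i$ in $y_i$ which vanishes at 0. It has compact support, and $\sum_i\partial_iT_if=f$ because $f_d=0$. Since $\int T_iE_1\,dy=-\int y_iE_1\,dy=0$, the operation can be repeated, and we take

$$\delta c_{ij}:=T_iT_jE_1+T_jT_iE_1 . \tag{4.6}$$

Then $(r,\delta b,\delta c)$ solves (4.1), and so does its sum with $(\rho,b,c)$. Lemma 8 gives the model, and (2.1) gives its prices. Each operation above is linear and continuous. The last assertion follows because $\rho$ and the least eigenvalue of $\alpha$ are bounded away from zero on compact subsets of $J\times O$. □

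## 5. Building a calibrated diffusion

5.1. **Building blocks.** By adding factors that vanish identically, we may give any finitely many factor models the same loadings. Their mixtures are then factor models. So is the model $P*Q$ obtained by adding independent copies of the processes $Z$ of $P$ and $Q$. Under this operation the indices multiply, the squared VIXs add, and the flow is

$$(\rho^P*\rho^Q,\ \alpha^P*\rho^Q+\rho^P*\alpha^Q). \tag{5.1}$$

Let $\mathscr S$ denote the Schwartz space. We call a factor model *regular* if it has the following two properties.

(S1) For every smooth $f(t,z,z')$ which is bounded with all its derivatives, $z'$ being a finite-dimensional parameter, $\int f\,d\rho_t$ and $\int f\,d\alpha_t$ are smooth in $(t,z')$.

(S2) The densities of $X_t$ and of $\bar\lambda(t)\cdot Y_t$ exist and belong to $C^\infty(J;\mathscr S(\mathbb R))$.

Regularity is preserved by finite mixtures and by the corrections of Theorem 9. By put-call parity, the prices of a regular model belong to $\mathcal M(R)$ and depend continuously on the two densities in (S2).

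We use three families of factor models. In the last two, $\sum_i\lambda_i>0$.

*Elementary models.* Let $B$ be a Brownian motion indexed by $\mathbb R$. Let $\psi_1,\dots,\psi_d\in C_c^\infty(\mathbb R)$ be supported in successive disjoint intervals, and let $\zeta_i:=\int\psi_i\,dB$. Let the $G_i$ be smooth and bounded with all their derivatives. We take for $S$ the stochastic exponential of $\int\sigma\,dB$, where

$$\sigma_t=\sum_i\psi_i(t)\,G_i(\zeta_1,\dots,\zeta_{i-1}). \tag{5.2}$$

This is a factor model with $\lambda_i=\psi_i^2$ and $Y^i_t=\mathbb E_t[G_i^2]$. If $P$ is elementary, so is the model $P^u$ obtained by delaying it by $u\in\mathbb R$.

*The models $Q^\lambda_\varepsilon$.* Here $Y\equiv\varepsilon U$, where $U$ has a fixed smooth density supported in $(1,2)^d$. Given $U$, the index follows the Black–Scholes model with $S_0=1$ and variance rate $\varepsilon\lambda(t)\cdot U$. The flow belongs to $C^\infty(J;\mathscr S(\mathbb R^{1+d}))$.

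*The lognormal models $N^{\lambda,\bar y}$.* Here the $Y^i$ are independent driftless geometric Brownian motions with unit volatility, started at $\bar y\in(0,\infty)^d$. The index has variance rate $\lambda\cdot Y$, an independent driving Brownian motion, and an independent initial value $X_0\sim\mathcal N(-\frac12,1)$. It is conditionally lognormal, hence a martingale. The generator is smooth and elliptic on $O$, so the density is smooth by parabolic regularity and positive by the strong maximum principle. Thus $N^{\lambda,\bar y}$ is a local covariance model. With a single loading $\xi>0$ and $\bar y=1$ we write $N^\xi$; in this model $\ell'=\xi$.

**Lemma 10.** (i) *Elementary models satisfy (S1). The models $N^{\lambda,\bar y}$, and $P*Q^\lambda_\varepsilon$ for elementary $P$, are regular.*

(ii) *The maps $\xi\mapsto m(N^\xi)$ and, for elementary $P$, $u\mapsto m(P^u*Q^\lambda_\varepsilon)$ are continuous into $\mathcal M(R)$.*

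(iii) *If $P$ is regular, then $m(P*Q^\lambda_\varepsilon)\to m(P)$ in $\mathcal M(R)$ as $\varepsilon\to0$.*

(iv) *Let $P$ satisfy (S1), let $N$ be a local covariance model with the same loadings $\lambda$, and let $0<\theta<1$. Then $(1-\theta)\,m(P*Q^\lambda_\varepsilon)+\theta\,m(N)$ is generated by a local covariance model.*

*Proof.* Call a function tame if it is smooth and it and each of its derivatives grow at most polynomially. In each model of (i), $Z_t$ and $a_t$ are tame functions of $(t,\Xi_t)$, where $\Xi$ is a diffusion with moments of all orders whose generator has tame coefficients. For an elementary model, $\Xi_t$ consists of $X_t$ and the integrals $\int_{-\infty}^t\psi_i\,dB$, and $Y^i$ is obtained from $G_i^2$ by the heat semigroup.

By Itô's formula, for tame $f$ the time derivative of $\mathbb E[f(t,\Xi_t)]$ is an expectation of the same form. Iterating gives (S1). The densities in (S2) have the form $\mathbb E[\varphi(t,\cdot-f(t,\Xi_t))]$ with $f$ tame and $\varphi\in C^\infty(J;\mathscr S)$, where $\varphi$ comes from $Q_\varepsilon^\lambda$ or from the Gaussian $X_0$. The same argument and the moment bounds give (S2). The one exception is the density of $\bar\lambda\cdot Y_t$ in a lognormal model, which is a linear image of an explicit density in $C^\infty(J;\mathscr S(\mathbb R^d))$. This proves (i).

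The expressions just obtained for the derivatives are continuous in $u$, and in $\xi$ for the $C^\infty$ topology on compact sets, because $\Xi_t$ is continuous in these parameters in every $L^p$, uniformly on $J$. This proves (ii).

For (iii), condition on $U$. The first density in (S2) is transformed by the heat semigroup $\exp(\Sigma(t)D)$, where $\Sigma(t)=\varepsilon\int_0^t\lambda\cdot U$. The second is translated by $\varepsilon\bar\lambda(t)\cdot U$. Both operations tend to the identity on $C^\infty(J;\mathscr S)$, uniformly in $U$.

For (iv), the flow of $P*Q_\varepsilon^\lambda$ is carried by $O$, and it is smooth by (S1) and (5.1). Mixing with $N$ makes $\rho$ positive and $\alpha$ positive definite, so Lemma 8 applies. □

Theorem 9 moves the curve $\ell'$ only within the span of the loadings. One more factor removes this restriction.

**Lemma 11.** *Let $\xi>0$ be smooth. Every market in some neighborhood of $m(N^\xi)$ equals $\frac12m(N^{\tilde\xi})+\frac12m(\tilde N)$, where $\tilde\xi>0$ is smooth and $\tilde N$ is a regular local covariance model with the single loading $\xi$.*

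*Proof.* Write the market as $m(N^\xi)+\delta m$. Extend $\delta\ell'$ to $\mathbb R$ by a continuous linear operator with values supported in a fixed compact set, and let $\tilde\xi:=\xi+2\,\delta\ell'$. The perturbation $2\,\delta m+m(N^\xi)-m(N^{\tilde\xi})$ leaves $\ell'$ unchanged. By Lemma 10(ii) it tends to zero with $\delta m$. Apply Theorem 9 to $N^\xi$ with this perturbation and $\beta=0$. □

5.2. **Approximation of arbitrage-free markets.** We first approximate an arbitrary model on a time grid.

**Lemma 12.** *Let $P$ be any model, $h=\tau/k$ with $k\in\mathbb N$, and $T,\bar K,\eta>0$. There is an elementary model $P'$ such that*

$$\max_{h\le jh\le T}\Delta(jh,jh)\le\eta,\qquad\int_h^T\Delta\big(h\lfloor t/h\rfloor,t\big)\,dt\le\eta .$$

*Here $\Delta(s,t)$ is the largest absolute difference between a price at maturity $s$ in $P$ and the same price at maturity $t$ in $P'$, over the four instruments and all strikes up to $\bar K$.*

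*Proof.* Choose an integer $L$ with $Lh\ge T+h+\tau$, and consider the sequence $(S_{jh},V_{jh})_{1\le j\le L}$ under $P$. By the tower property, in its own filtration $S_{jh}$ is a martingale, and the formula defining $V_{jh}$ still holds for $j+k\le L$.

Fix $\delta\in(0,h)$. Generate a copy of this sequence from its successive conditional laws, using only the Brownian increment $B_{jh}-B_{jh-\delta}$ at step $j$. Let $\tilde S_t$ be the conditional expectation of the last index value in the Brownian filtration. For $t\in[jh,(j+1)h-\delta]$, the Brownian past tells no more about the future of the sequence than its first $j$ terms do. So for such $t\le T$, the variables $\tilde S_t$, $\tilde S_{t+\tau}$, and $\tilde V_t$ are the copies of $S_{jh}$, $S_{jh+\tau}$, and $V_{jh}$. The remaining times have measure at most $L\delta$. At those times all prices are bounded in terms of the price $\ell(Lh)$ in $P$, independently of $\delta$. Hence for small $\delta$ the model $\tilde S$ satisfies both inequalities with $\eta/2$.

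By martingale representation, $d\tilde S=\tilde S\tilde\sigma\,dB$. Localization and Jensen's inequality give $\mathbb E\int\tilde\sigma^2dt\le\ell(Lh)$. Adapted step processes on dyadic partitions, whose values are $C_b^\infty$ functions of the earlier increments, are dense among predictable processes in $L^2(dt\otimes\mathbb P)$. Replacing the indicators of the intervals by bump functions shows that processes of the form (5.2) are dense too.

If $\sigma\to\tilde\sigma$ in $L^2$, then $X_t$ and $V_t^2$ converge in $L^1$, uniformly in $t$. Puts are Lipschitz functions of $X_t$, and $|V-\tilde V|\le|V^2-\tilde V^2|^{1/2}$. Hence all the prices converge uniformly. □

Theorem 9 requires closeness of derivatives as well. The next result provides it.

**Proposition 13.** *Let $m\in\mathcal M(R^+)$ be arbitrage-free and let $R\Subset R^+$. Then $m$ is a limit in $\mathcal M(R)$ of markets generated by regular factor models.*

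*Proof.* For each $n$, take the quotes of $R^+$ with maturities in $(\tau/n)\mathbb N$ and strikes in a finite $1/n$-net. Some model matches them within $1/n$. Model call prices are 1-Lipschitz in the strike, and $m$ is smooth. Lemma 12 therefore gives elementary models $P_n$ whose prices converge to $m$ in $L^1_{\rm loc}(dt)$ on the interiors of the maturity intervals of $R^+$, uniformly over the strikes of $R^+$.

Let $\kappa$ be a smooth probability density supported close to 0. Let $Q_\varepsilon$ be the model $Q^\lambda_\varepsilon$ with the single loading $1$. Define

$$m_{n,\varepsilon}:=\int\kappa(u)\,m(P_n^u*Q_\varepsilon)\,du .$$

By Lemma 10(i) and (ii), Riemann sums show that $m_{n,\varepsilon}$ is a limit of markets of regular factor models. Let $\bar m_n$ and $\bar m$ be the convolutions in maturity of $m(P_n)$ and $m$ with $\kappa$. As $\kappa$ concentrates, $\bar m\to m$ in $\mathcal M(R)$. It is thus enough to prove that, for fixed $\kappa$ and every $j$,

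$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\|m_{n,\varepsilon}-\bar m\|_{C^j(R)}=0. \tag{5.3}$$

Let $\mu_{n,t}$ and $\nu_{n,t}$ be the averages against $\kappa(u)\,du$ of the laws of $X_{t-u}$ and $V_{t-u}^2$ under $P_n$. Differentiating $\kappa$ gives two facts.

(a) Each maturity derivative of $\bar m_n$ converges to that of $\bar m$, uniformly over the maturities of $R$ and the strikes of $R^+$.

(b) The time derivatives of order $j$ of $\mu_{n,t}$ and $\nu_{n,t}$ have total variation at most $\|\kappa^{(j)}\|_{L^1}$.

*Log-contracts.* The model $Q_\varepsilon$ adds $\varepsilon t\,\mathbb E[U]$ to their prices, so (a) suffices.

*SPX options.* Let $\Pi_n(t,x):=\int(1-e^{x'-x})_+\,\mu_{n,t}(dx')$ be the normalized put price at log-strike $x$. Let $\Pi$ be its counterpart for $\bar m$, defined by put-call parity. The counterpart for $m_{n,\varepsilon}$ is $\Pi_n(t,\cdot)*\gamma_{\varepsilon,t}$, where $\gamma_{\varepsilon,t}$ is the density of $X_t$ under $Q_\varepsilon$.

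Take a smooth cutoff $\chi$ supported in the log-strikes of $R^+$ and equal to 1 near those of $R$. As $\varepsilon\to0$, all derivatives of $\gamma_\varepsilon$ tend to zero in $L^1$ outside any neighborhood of the origin. By (b), $((1-\chi)\Pi_n)*\gamma_\varepsilon$ therefore tends to zero on $R$ with all derivatives, uniformly in $n$. By (a), $(\chi\Pi_n)*\gamma_\varepsilon$ tends with all derivatives to $(\chi\Pi)*\gamma_\varepsilon$ as $n\to\infty$. Since $\chi\Pi$ is smooth, the latter tends with all derivatives to $\chi\Pi$ as $\varepsilon\to0$.

*VIX futures and options.* For $K\ge0$ the call price in $m_{n,\varepsilon}$ is $\int\mathbb E[(\sqrt{s+\varepsilon U}-K)_+]\,\nu_{n,t}(ds)$. The integrand is within $\sqrt{2\varepsilon}$ of $(\sqrt s-K)_+$. Hence (a) and (b) give the required convergence of the futures, the calls, and all their maturity derivatives.

Let $\vartheta_\varepsilon$ be the density of $\varepsilon U$, and $\bar C_{V,n}$ the VIX call surface of $\bar m_n$. The second strike derivative of the call price in $m_{n,\varepsilon}$ is

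$$2K\,(\nu_{n,t}*\vartheta_\varepsilon)(K^2)=2K\int\partial_{K'}^2\big[\vartheta_\varepsilon(K^2-K'^2)\big]\,\bar C_{V,n}(t,K')\,dK' .$$

For small $\varepsilon$ only strikes $K'$ of $R^+$ contribute. By (a), as $n\to\infty$ this converges with all derivatives to a mollification of the smooth VIX density of $\bar m$. As $\varepsilon\to0$, that converges with all derivatives to the density itself. Derivatives of order one in the strike are controlled by those of orders zero and two. This proves (5.3). □

5.3. **Proof of Theorem 5.** (i) We first fit $m$ exactly by a factor model, and then make that model a nondegenerate diffusion.

Let $m_0:=m(N^1)$. By strictness in the direction $m-m_0$, we can write $m=(1-\eta)m_1+\eta m_0$, with $0<\eta<1$ and $m_1$ arbitrage-free on $R^+$. From now on we work on $R$. By Proposition 13, choose a regular factor model $P_1$ with $m(P_1)$ so close to $m_1$ that $m_0+\frac{1-\eta}\eta(m_1-m(P_1))$ lies in the neighborhood given by Lemma 11. That neighborhood does not depend on $P_1$ or on its number of factors. We obtain

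$$m=(1-\eta)\,m(P_1)+\tfrac\eta2\,m(N^{\tilde\xi})+\tfrac\eta2\,m(\tilde N).$$

Let $\lambda$ be the loadings of this mixture and $\bar y$ the mean of its factors. One loading is the constant 1. After deleting null factors, $\bar y\in(0,\infty)^d$.

Apply Theorem 9 to $\tilde N$ with $\beta=0$. It shows that every market close to $m$ with the same curve $\ell'$ is generated by a regular factor model with these same loadings $\lambda$. By (2.1), the model $N:=N^{\lambda,\bar y}$ has the same curve $\ell'$ as $m$. So for small $\theta>0$, a regular factor model $P_2$ with loadings $\lambda$ generates $m+\frac\theta{1-\theta}(m-m(N))$. Hence

$$m=(1-\theta)\,m(P_2*Q^\lambda_\varepsilon)+\theta\,\big(m(N)+\delta m_\varepsilon\big),\qquad \delta m_\varepsilon:=\frac{1-\theta}\theta\big(m(P_2)-m(P_2*Q_\varepsilon^\lambda)\big).$$

By Lemma 10(iii), $\delta m_\varepsilon\to0$ as $\varepsilon\to0$. By (2.1), $\delta\ell_\varepsilon'=\lambda\cdot\beta_\varepsilon$, where $\beta_\varepsilon=-\frac{1-\theta}\theta\,\varepsilon\,\mathbb E[U]\to0$. For small $\varepsilon$, Theorem 9 gives a local covariance model with loadings $\lambda$ that generates $m(N)+\delta m_\varepsilon$. Lemma 10(iv) then gives one that generates $m$.

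(ii) Let $\lambda$ be the loadings of the model, $\xi:=\sum_i\lambda_i$, and $m_0:=m(N^\xi)$. The curves $\ell'$ of $m$ and $m_0$ both lie in the span of the loadings. By Theorem 9, $m_1:=m+\theta(m-m_0)$ is generated by a model for small $\theta>0$. By Lemma 11, so is every market near $m_0$. Since $m=(m_1+\theta m_0)/(1+\theta)$, every market near $m$ is generated by a mixture, and is therefore arbitrage-free. □

## 6. The number of factors

The dimension in Theorem 5 depends on the market, and the hypothesis is not a list of explicit inequalities. The next theorem gives a reason for each of these features.

**Theorem 14.** (i) *For every $d$ there are a strictly arbitrage-free market, finitely many of its quotes, and $\delta>0$ such that no factor model with fewer than $d$ factors matches these quotes within $\delta$.*

(ii) *It is PSPACE-hard to decide whether finitely many log-contract prices and VIX smiles are arbitrage-free. This holds even if the VIX maturities span only 60 days and each $\tau V_t^2$ takes at most two values. The values and the log-contract prices are integers written in binary.*

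Both parts come from one construction. The VIX smiles of a first month force the model to record a sequence of signs in its forward variance curve. The smiles of a second month prevent it from altering the record.

6.1. **Encoding a game in VIX smiles.** Let $w_1,\dots,w_n$ be positive integers with sum $W$. Each index $j$ is labeled *existential* or *universal*. Signs $s_1,\dots,s_n\in\{-1,1\}$ are chosen in order, each by the player named by its label. The existential player wins if $\sum_jw_js_j=0$. With $\omega_j:=w_j(1-s_j)$, this reads $\sum_j\omega_j=W$.

Let $k:=2n$ and $t_i:=(i+1)\tau/k$. Write $\mathbb E_i:=\mathbb E_{t_i}$ and

$$A_i:=-2(X_{t_i}-X_{t_{i-1}}),\qquad H_i:=\tau V_{t_i}^2=\mathbb E_i[A_{i+1}+\dots+A_{i+k}].$$

In every model, $\mathbb E_i[A_{i'}]\ge0$ for $i<i'$, and

$$\mathbb E_{i-1}[H_i]=H_{i-1}-\mathbb E_{i-1}[A_i]+\mathbb E_{i-1}[A_{i+k}]. \tag{6.1}$$

We *assign* to each $j$ the period $i=k+2j$, the period $i=2j-1$ if $j$ is existential, and the period $i=2k+2j+1$ if $j<n$. We quote log-contracts at $t_0,\dots,t_{3k}$, with $\ell(t_0)=0$. Their prices are such that $\mathbb E[A_i]=w_j$ if period $i$ is assigned to $j$, and $\mathbb E[A_i]=0$ if it is unassigned.

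For $0\le j\le n$, let $c_j$ be $W$ minus the sum of the universal weights of index greater than $j$. We quote the VIX smiles $H_0=c_0$ and, for $1\le j\le n$,

$$H_{2j-1}\in\{c_j,\,c_j-2w_j\},\quad H_{2j}=c_j,\quad H_{k+2j-1}=W,\quad H_{k+2j}\in\{W,\,W-2w_j\}, \tag{6.2}$$

the two values being equally likely in each case. The means in (6.2) agree with the log-contract prices. Each smile is determined by finitely many quotes: the future, and the calls struck at the atoms of $V$ and at their midpoint.

**Lemma 15.** (i) *If the existential player has a winning strategy, then some model generates these quotes. In particular, all values in (6.2) are nonnegative.*

(ii) *Suppose that the values in (6.2) are nonnegative and that the prices of a sequence of models converge to these quotes. Let $f_j:=\mathbb E_k[A_{k+2j}]$. Along a subsequence, $(f_j)_j$ converges in law to $(w_j(1-s_j))_j$, where the $s_j$ are random signs such that $\sum_jw_js_j=0$ and each universal sign is a fair coin given the earlier signs. In particular, the existential player has a winning strategy.*

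*Proof.* (i) The mirror image of a winning strategy under $s\mapsto-s$ is also winning. Choose one of the two by a fair coin at time 0, and play it against independent fair coins. Then each $s_j$ is symmetric. Reveal $s_j$ at $t_{2j-2}$ if $j$ is existential, and at $t_{2j-1}$ otherwise. Let $S$ be driven by an independent Brownian motion, with total variance $\omega_j$ in each period assigned to $j$ and zero variance elsewhere. Since $\sum_j\omega_j=W$,

$$H_{2j}=W-\sum_{i>j,\ i\text{ universal}}\mathbb E_{2j}[\omega_i]=c_j .$$

In the same way $H_{2j-1}=c_j-\omega_j$, $H_{k+2j-1}=W$, and $H_{k+2j}=W-\omega_j$.

(ii) We write $\approx$ when a difference tends to zero in $L^1$ along the sequence. The laws of the nonnegative variables $H_i$ converge weakly to (6.2). Their means converge too, because log-contracts are quoted, so they are uniformly integrable. Rounding $H_{2j-1}$ to the nearest prescribed value therefore defines a sign $s_j$, known at $t_{2j-1}$, such that $H_{2j-1}\approx c_j-\omega_j$. If period $i'$ is unassigned and $i<i'$, then $\mathbb E_i[A_{i'}]\approx0$, since this variable is nonnegative and its mean tends to zero.

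We now use (6.1) three times.

- With $i=2j-1$ and $j$ universal, it gives $\mathbb E_{2j-2}[H_{2j-1}]\approx c_{j-1}=c_j-w_j$. Hence $\mathbb E_{2j-2}[s_j]\approx0$.
- With $i=2j$, it gives $\mathbb E_{2j-1}[f_j]\approx\omega_j$.
- With $i=k+2j$, conditioned on time $t_k$, it gives $f_j\approx W-\mathbb E_k[H_{k+2j}]$. Hence $(f_j-2w_j)_+\approx0$.

On $\{s_j=1\}$ the difference $f_j-\omega_j$ is nonnegative. On $\{s_j=-1\}$ its positive part tends to zero in $L^1$. Its integral over each of these events tends to zero. Therefore $f_j\approx\omega_j$, and

$$W\approx H_k\approx\sum_jf_j\approx\sum_j\omega_j .$$

Any limit law of $(s_1,\dots,s_n)$ thus has the stated properties. The existential player wins by always choosing a sign that has positive conditional probability under this law. □

6.2. **Proof of Theorem 14.** (i) Take $n=2d$ and all weights equal to 1, with odd indices universal and even ones existential. The strategy $s_{2j}=-s_{2j-1}$ wins. By Lemma 15(ii), whenever model prices converge to the quotes, $f:=(f_1,f_3,\dots,f_{2d-1})$ converges in law to the uniform distribution on $\{0,2\}^d$.

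Hence there is $\delta>0$ such that, in every model within $2\delta$ of the quotes, $f$ is not confined to a proper linear subspace of $\mathbb R^d$. Otherwise a limit of unit normal vectors would be orthogonal to all of $\{0,2\}^d$. In a factor model $f$ is a linear function of $Y_{t_k}$, so such a model needs at least $d$ factors.

It remains to find a strictly arbitrage-free market within $\delta$ of the quotes. By Lemmas 15(i) and 12, an elementary model $P$ is within $\delta/2$. Adjoin the loading 1 to it, with a null factor, and let $N$ be a lognormal model with the resulting loadings $\lambda$. For small $\varepsilon$ and $\theta$, the prices $(1-\theta)m(P*Q^\lambda_\varepsilon)+\theta m(N)$ are within $\delta$. By Lemma 10(i) and (iv) and Theorem 5(ii), they form a strictly arbitrage-free market on any range containing the quotes.

(ii) Travers [15] proved that quantified subset sum is PSPACE-complete. This is the problem of deciding a quantified statement $\sum_jw_jx_j=b$ over $x_j\in\{0,1\}$, for natural numbers given in binary. Substituting $x_j=(1+s_j)/2$ turns the equation into $w_0+\sum_jw_js_j=0$, where $w_0=\sum_jw_j-2b$. By the symmetry $s\mapsto-s$, we may replace $w_0$ by $|w_0|s_0$, where $s_0$ is a new first existential sign. After dropping zero weights we have a game of the above form.

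If a value in (6.2) is negative, the existential player loses, and we output a fixed instance with an arbitrage. Otherwise, by Lemma 15, the quotes are arbitrage-free exactly when that player wins. The reduction takes polynomial time. □

*Remark 16.* Part (i) bounds the linear dimension of the forward variance curve, and its proof allows jumps. It does not exclude models in which this curve depends nonlinearly on fewer state variables.

## 7. Conclusion

For smooth prices on compact ranges of positive strikes and maturities, and up to an arbitrarily small shrinking of the range, strict absence of arbitrage is equivalent to exact joint calibration by a nondegenerate finite-factor diffusion. This holds although a continuum of VIX windows overlap. Near a given diffusion of this class the calibration is explicit, and two state variables suffice when the reference model has one factor and already fits the forward variance curve. In general the number of factors is unbounded, and detecting arbitrage exactly is PSPACE-hard.

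Our global result is an existence theorem, and we have not tested the formula of Section 4 on market data. We leave open how many factors actual SPX and VIX quotes require, and which conditions on the wings and on vanishing maturities would allow the compactness assumption to be removed.
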